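# Mesh-Independent Convergence of ADMM for Non-Convex Elastic Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elastic simulators often solve each implicit time step with the alternating direction method of multipliers (ADMM). They take steps far above the explicit stability limit and stop after a few iterations. We justify both practices for non-convex hyperelastic materials on unstructured tetrahedral meshes. Near a stable state with Hölder continuous strain, we prove that ADMM converges linearly, with a rate and a basin of attraction independent of the mesh size and the time step. The rate is explicit and indicates how to choose the penalty parameter. A restarted Anderson scheme gains a square root in the iteration count, again uniformly. We then show that stopping ADMM early amounts to a change of inertia. As a consequence, every fixed number of iterations per frame gives a simulation that converges to the true smooth motion at the full first order, with no relation between mesh size and time step.

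## 1 Introduction

An implicit time step for an elastic body minimizes the sum of an inertia term and a non-convex elastic energy. ADMM splits this task into a linear solve with a constant matrix and a small independent problem on each element [Overby et al. 2017]. It is useful only if the number of iterations stays small when the mesh size $h$ is reduced and the time step $\tau$ is not.

Zhang et al. [2019] accelerated this solver and proved its linear convergence for non-convex energies. Their theorems require the spectral radius of a matrix $\mathbf K=\mathbf A\mathbf G^{-1}\mathbf A^T$ to be below a multiple of the inverse material stiffness. That spectral radius is of order $\tau^2/h^2$. The requirement is therefore the CFL condition $\tau\lesssim h$, which implicit integration is meant to avoid. They also left open how to choose the penalty parameter, and whether Anderson acceleration provably helps.

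A second gap concerns whole simulations. Interactive solvers run a fixed number of iterations per frame. A theorem about one minimization problem does not say whether the remaining errors accumulate.

This paper closes both gaps for smooth motions without contact.

First, we prove local convergence with the factor $1-\frac14\min\{a/\mu,\mu/L\}$, where $\mu$ is the penalty, $L$ bounds the stiffness, and $a$ measures the stability of the state. Neither this factor nor the basin depends on $h$ or $\tau$ (Theorem 3.1). The element Hessians may be indefinite everywhere. For large penalties the factor is sharp up to a constant, and restarted Anderson acceleration replaces $a/\mu$ by $\sqrt{a/\mu}$ (Theorem 3.2).

Second, we prove that for $\mu\ge5L$ any fixed budget of $K\ge1$ iterations per frame gives an error $O(h+\tau)$. The truncated and fully converged simulations differ only at higher order (Theorem 4.1).

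The main obstacle is that stability of the state controls strains only in the mean square. Linearizing the material requires control on every element, and a basin measured in the mean square can shrink like $h^{3/2}$ (Remark 3.2). We overcome this by showing that operators built from the steps of ADMM inherit uniform invertibility from $L^2$ to a discrete Hölder norm.

## 2 Related Work

*Optimization solvers in elastic simulation.* Augmented Lagrangian splitting for finite elasticity goes back to Glowinski and Le Tallec [1989]. Overby et al. [2017] related it to projective dynamics [Bouaziz et al. 2014]. Macklin et al. [2019] observed, for a position-based solver, that one iteration per small step works well. The error analyses of Makridakis [1993] and Ortner and Süli [2007] for nonlinear elastodynamics concern the discretization, not a truncated solver. Our case $K=1$ is a Laplace-modified scheme in the sense of Douglas and Dupont [1971]. To gain enough consistency we use a corrector, as in Strang [1964].

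*ADMM.* Uniform linear rates and optimal penalties are known when one term is smooth and strongly convex [Giselsson and Boyd 2017], and for linear composites [Eyre and Milton 1999]. Rotation invariance rules out strong convexity of an elastic energy. For non-convex problems, the closest results are those of Li and Pong [2015], Zhang et al. [2019], Themelis and Patrinos [2020], Ouyang et al. [2020], Xie et al. [2026] and Lin et al. [2026]. They treat one finite-dimensional problem at a time. To our knowledge, none gives a linear rate and a basin that survive refinement at a fixed time step.

*Anderson acceleration.* Comparison with Chebyshev polynomials under a bound on the coefficients is due to Scieur et al. [2016] and Barré et al. [2022], and we follow their argument. Lerman and Zhang [2026] characterize when windowed acceleration improves an affine contraction. Quartz et al. [2026] show that the unguarded method can diverge. Our addition is uniformity of the nonlinear result in $h$ and $\tau$.

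*Mesh independence.* Such principles are classical for Newton's method [Weiser et al. 2005]. Dolzmann [1999] proved Campanato estimates for finite element approximations of elliptic systems. Our Proposition 3.1 is of that kind, but assumes only inf-sup stability and is uniform in a singular mass term. Its proof adapts the blow-up methods of Avellaneda and Lin [1987] and Simon [1997].

## 3 Our Method

### 3.1 Preliminary

*Discretization.* Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain, occupied by a body of unit density with traction boundary conditions. Let $h,\tau\in(0,1]$. We cover $\overline\Omega$ by a conforming mesh of tetrahedra of diameter at most $h$. An *element* is the intersection of a tetrahedron with $\Omega$. Each element must contain a ball of radius $\kappa h$, with $\kappa>0$ fixed.

Let $V_h$ be the continuous piecewise affine maps into $\mathbb R^3$, restricted to $\Omega$. Let $Q_h$ be the piecewise constant $3\times3$ matrix fields. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, and $\nabla^*$ for the adjoint of $\nabla:V_h\to L^2$. In equations on $V_h$, a function or load stands for its representer in $V_h$.

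*ADMM.* For an energy density $W$, predicted positions $\tilde x$ and external load $f$, a backward Euler step solves
$$\min_{x\in V_h,\,z\in Q_h}\ \frac1{2\tau^2}\|x-\tilde x\|^2-(f,x)+\int_\Omega W(z)\qquad\text{s.t. }\nabla x=z.\tag1$$
Put $A=\tau^{-2}+\mu\nabla^*\nabla$. The $x$-$z$-$u$ iteration, with the constraints weighted by element volume, is
$$\begin{aligned}
x^{k+1}&=A^{-1}\big(\tau^{-2}\tilde x+f+\mu\nabla^*(z^k-u^k)\big),\\
z^{k+1}&=\operatorname*{argmin}_z\ W(z)+\tfrac\mu2|z-\nabla x^{k+1}-u^k|^2\quad\text{on each element},\\
u^{k+1}&=u^k+\nabla x^{k+1}-z^{k+1}.
\end{aligned}\tag2$$
As in Zhang et al. [2019], we take $u^0=DW(z^0)/\mu$ and use the *forward residual* $r^k=\nabla x^{k+1}-z^k$. The variable $s^k=z^k+u^k$ satisfies $s^{k+1}=s^k+r^k$, and (2) is a fixed-point iteration $s^{k+1}=G(s^k)$ [Ouyang et al. 2020]. We also set
$$\Pi=\mu\nabla A^{-1}\nabla^*,\qquad\text{so that}\quad 0\le\Pi\le1\ \text{ in }L^2.$$

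*Norms.* Fix $\alpha\in(0,\frac14]$ and define
$$\|v\|_\tau^2=\tau^{-2}\|v\|^2+\|\nabla v\|^2,\qquad
\|Z\|_*=\|Z\|_\infty+\sup_{p,p'\in\Omega}\frac{\tau^\alpha\,|Z(p)-Z(p')|}{(|p-p'|+h)^\alpha}.$$
A $C^\alpha$ field sampled on the mesh has $\|\cdot\|_*$ bounded independently of $h$ and $\tau$. A statement about $\|\cdot\|_\bullet$ holds for both $\|\cdot\|$ and $\|\cdot\|_*$.

A constant is *uniform* if it depends only on $\Omega,\kappa,\alpha,\mu,W$ and the fixed sets and bounds in the assumptions. In particular, it does not depend on $h$, $\tau$ or the mesh. The symbols $\lesssim$ and $O(\cdot)$ hide uniform constants.

### 3.2 Stability in the Hölder norm

In this subsection all spaces are complexified.

**Proposition 3.1.** *Fix $N$. On $V_h^N$ let $\mathfrak a(w,v)=\tau^{-2}(w,v)+(\mathcal A\nabla w,\nabla v)$, where $\|\mathcal A\|_*\lesssim1$. Suppose that*
$$\|w\|_\tau\lesssim\sup_{\|v\|_\tau=1}|\mathfrak a(w,v)|\qquad\text{for all }w.\tag3$$
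*If $\mathfrak a(w,v)=(Y,\nabla v)+(b,v)$ for all $v\in V_h^N$, then*
$$\|\nabla w\|_*\lesssim\|Y\|_*+\tau^{1/2}\|b\|_{L^6}.$$

In particular, $\Pi$ is uniformly bounded in $\|\cdot\|_*$. Call an operator on $Q_h$ a *multiplier* if it acts elementwise through a field with uniformly bounded $\|\cdot\|_*$.

**Proposition 3.2.** *Let $\mathcal P$ be a fixed polynomial expression in $\Pi$ and multipliers, and let $D_0$ be the sum of its terms without $\Pi$. If $\mathcal P^{-1}$ and $D_0^{-1}$ are uniformly bounded in $L^2$, then $\mathcal P^{-1}$ is uniformly bounded in $\|\cdot\|_*$.*

Appendices A and B contain the proofs.

### 3.3 Convergence analysis

**Assumption 3.1.** $W:\mathbb R^{3\times3}\to[0,\infty]$ is smooth on an open set $\mathcal U$. There are $0<\Lambda\le L$ such that, for $Z\in\mathcal U$ and all $Z'$,
$$D^2W(Z)\le L,\qquad W(Z')\ge W(Z)+DW(Z):(Z'-Z)-\tfrac\Lambda2|Z'-Z|^2.$$

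**Assumption 3.2.** The state $F\in Q_h$ takes values in a fixed compact subset of $\mathcal U$, and $\|F\|_*\le M$. With $C=D^2W(F)$, there is $a\in(0,\Lambda]$ such that
$$\tau^{-2}\|v\|^2+(\min(C,\Lambda)\nabla v,\nabla v)\ge a\|\nabla v\|^2\qquad\text{for all }v\in V_h.\tag4$$

Here $\min(C,\Lambda)$ caps the eigenvalues of each element Hessian at $\Lambda$. One may always take $\Lambda=L$. Then (4) says only that the assembled Hessian $H=\tau^{-2}+\nabla^*C\nabla$ is positive definite, with constant $a$.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold and $\mu\ge3\Lambda$. Let*
$$q=1-\tfrac14\min\{a/\mu,\ \mu/L\},\qquad\varepsilon=\|z^0-F\|_*+\|r^0\|_*.$$
*There is a uniform $\delta>0$ such that, if $\varepsilon\le\delta$, iteration (2) is well defined and converges to a strict local minimizer $(x^*,z^*)$ of (1). Moreover,*
$$\|\nabla x^{k+1}-z^*\|_\bullet+\|z^k-z^*\|_\bullet\lesssim q^k\|r^0\|_\bullet\qquad(k\ge0).$$
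*If $F$ is the gradient of a stationary point, it suffices that $\|z^0-F\|_*$ be below a uniform threshold, and the limit is that point.*

The proof is in Appendix C.

*Remark 3.1.* The bound is best at $\mu=\max\{3\Lambda,\sqrt{aL}\}$. This supports the heuristic of Overby et al. [2017], which scales the weights by volume and stiffness. If $aL\ge9\Lambda^2$, then $q=1-\frac14\sqrt{a/L}$, the order known for strongly convex problems.

*Remark 3.2.* The basin cannot be measured in $L^2$. Take meshes that contain a scaled copy of a fixed interior vertex patch. Let $v_h$ be its hat function times $h$ times a fixed nonzero vector. Let $W$ be half the squared distance to the finite set of values of $I+\nabla v_h$. Take $\tau=1$, $\tilde x=\mathrm{id}$ and $f=0$, so that $\mathrm{id}$ is a stable solution.

The solution of $d+\nabla^*\nabla d=-v_h$ has $\|\nabla d\|\lesssim h^{5/2}$, hence $\|\nabla d\|_\infty\lesssim h$. For small $h$, the map $\mathrm{id}+v_h+d$ is therefore a second stationary point, and ADMM stays there. Its gradient is within $O(h^{3/2})$ of $I$ in $L^2$.

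### 3.4 Anderson acceleration of ADMM

One *cycle* runs $m+1$ iterations from $s^0$. It then finds coefficients that minimize
$$\Big\|\sum_{j=0}^m\gamma_jr^j\Big\|_*\qquad\text{s.t.}\quad\sum_j\gamma_j=1,\quad\sum_j|\gamma_j|\le\gamma_{\max},$$
and restarts from $\sum_j\gamma_js^j$.

**Theorem 3.2.** *Suppose Assumptions 3.1 and 3.2 hold with $\Lambda=L$, and $\mu\ge5L$.*

1. *If $a$ is the best constant in (4), then the linearization of ADMM at $F$ has an eigenvalue in $[1-2a/\mu,1)$.*
2. *There are uniform $m,\gamma_{\max},\delta'$ such that, for $\varepsilon\le\delta'$, the cycles converge to the limit in Theorem 3.1. Each cycle multiplies $\|r^0\|_*$ by at most $\exp\big(-\frac{m+1}2\sqrt{a/\mu}\big)$.*

Thus the worst-case number of iterations per digit drops from order $\mu/a$ to order $\sqrt{\mu/a}$. The proof is in Appendix D. It also covers fixed Chebyshev coefficients, which need no evaluation of $\|\cdot\|_*$.

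## 4 Results

### 4.1 Physical simulation with a fixed budget

Fix a budget $K\in\{1,2,\dots,\infty\}$, where $K=\infty$ means iterating to convergence. From here on, uniform constants may depend on $K$. We first identify the equation that the truncated solver satisfies.

**Proposition 4.1.** *Suppose Assumptions 3.1 and 3.2 hold with $\Lambda=L$, and $\mu\ge5L$. There is a symmetric operator $\Xi=\Xi(F)$ on $Q_h$, uniformly bounded in $L^2$ and uniformly Lipschitz in $F\in L^\infty$, such that*
$$\mathcal M:=\tau^{-2}+\nabla^*\Xi\nabla\ \ge\ \tfrac45\tau^{-2}-\tfrac15\nabla^*C\nabla.\tag5$$
*If $z^0=\nabla\tilde x$ and $\varepsilon$ is below a uniform threshold, then*
$$\mathcal M(x^K-\tilde x)+\nabla^*DW(\nabla x^K)=f+\nabla^*\sigma,\qquad\|\sigma\|\lesssim\varepsilon\|\nabla(x^K-\tilde x)\|.\tag6$$
*For odd $K$ one has $\mathcal M\ge\tau^{-2}$.*

See Appendix E. Up to a quadratic remainder, stopping early changes the inertia and leaves the elastic force intact.

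We now compare a whole simulation with a true motion that starts from rest.

**Assumption 4.1.** $\chi$ is smooth on $\overline\Omega\times(-\infty,t_{\max}]$, equals $\mathrm{id}$ for $t\le0$, and has $\nabla\chi\in\mathcal U$. There are $a\in(0,L]$ and $\lambda\ge1$ such that, for all $t$ and all $v\in H^1(\Omega)$,
$$(\chi_{tt},v)+(DW(\nabla\chi),\nabla v)=\langle f(t),v\rangle,$$
$$\lambda\|v\|^2+(D^2W(\nabla\chi)\nabla v,\nabla v)\ge2a\|v\|_{H^1}^2.\tag7$$

Condition (7) is Gårding's inequality, the usual well-posedness condition for the traction problem. It allows statically unstable states, such as a buckling bar.

The simulation starts from $x_{-1}=x_0=\mathrm{id}$. In frame $n$ it sets $\tilde x=2x_{n-1}-x_{n-2}$, $f=f(n\tau)$ and $z^0=\nabla\tilde x$. It then runs (2) and outputs $x_n=x^K$. Let $x_n^\infty$ be the simulation with $K=\infty$.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 4.1 hold and $\mu\ge5L$. For every budget $K\ge1$ there is $h_0>0$ such that, for all $h,\tau\le h_0$ and $n\tau\le t_{\max}$, the simulation is well defined and*
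$$\|x_n-\chi(n\tau)\|_{H^1}+\Big\|\frac{x_n-x_{n-1}}\tau-\chi_t(n\tau)\Big\|\lesssim h+\tau,$$
$$\|x_n-x_n^\infty\|_{H^1}\lesssim h^{7/4}+\tau^2,\qquad\|\nabla x_n-\nabla\chi(n\tau)\|_\infty\lesssim h^{1/4}+\tau^{1/2}.$$

The proof is in Appendix F. The ratio $\tau/h$ is arbitrary. By the last bound, no element inverts if $\det\nabla\chi>0$ and $h_0$ is small.

### 4.2 Material models

Assumption 3.1 holds, with $\Lambda=L$ large, whenever $\mathcal U$ is bounded and $W\ge0$ is smooth near $\overline{\mathcal U}$. Taylor's formula handles nearby $Z'$, and $W\ge0$ handles distant $Z'$. This covers the StVK, neo-Hookean and corotational energies on any compact range of non-inverted strains. For positive Lamé parameters, Korn's inequality and localization give (7) whenever $\nabla\chi$ stays within a material-dependent distance of the rotations.

The option $\Lambda\ll L$ is meant for nearly incompressible energies $W_0+kg^2$, with $g=\det-1$ and $k\ge k_0$, on strains where the pressure $2kg$ is bounded. Expand $kg(Z')^2$ about $g(Z)$, and lower $k$ to $k_0$ in the term $k(g(Z')-g(Z))^2$. This gives the second inequality of Assumption 3.1 with $\Lambda$ independent of $k$. It also gives $C\ge C_0$, where $|C_0|\le L_0$ independently of $k$.

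The function $t\mapsto\Lambda t/(\Lambda+t)$ is operator monotone on $t>-\Lambda$ and lies below $\min(t,\Lambda)$. Hence, for $\Lambda>L_0$,
$$\min(C,\Lambda)\ge C_0-\frac{L_0^2}{\Lambda-L_0}.$$
If $C_0$ is stable, (4) therefore holds with $\Lambda$ independent of $k$, and the square-root rate of Remark 3.1 applies for large $k$.

## 5 Conclusion and Future Work

The local convergence of ADMM on non-convex elastic problems needs no CFL condition and does not deteriorate under refinement. Its rate depends on the material and on the stability of the state. A fixed budget per frame preserves the order of the discretization.

The results have limits. The rates are explicit, but the basin and the other constants come from a compactness argument and may deteriorate for stiff materials. Corners, clamped regions, contact and shocks are not covered. Theorem 3.2 concerns a restarted scheme, not the Euclidean sliding-window scheme of Zhang et al. [2019], for which a uniform speed-up remains open.

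## A Proof for Proposition 3.1

Put $D=\|Y\|_*+\tau^{1/2}\|b\|_{L^6}$, and let $I_h$ be nodal interpolation. For a scalar function $\eta$ and a finite element function $v$, on each element $e$,
$$h^{-1}\|I_h(\eta v)-\eta v\|_e+\|\nabla I_h(\eta v)-\eta\nabla v\|_e\lesssim\operatorname{Lip}(\eta)\|v\|_e,\tag8$$
$$\|\nabla(I_h(\eta v)-\eta v)\|_e\lesssim h\|\eta\|_{C^2}\|v\|_{H^1(e)}.\tag9$$
The norms of $\eta$ are taken on the tetrahedron. For (8), subtract a constant from $\eta$ and use the inverse inequality. Estimate (9) is the interpolation bound together with $\nabla^2v=0$.

*Step 1: localization.* Let $\ell=\max(h,\tau)$, $p\in\Omega$ and $\omega=\exp(-\nu|\cdot-p|/\ell)$ with $0<\nu<1$. Put $\mathcal N^2=\tau^{-2}\|\omega w\|^2+\|\omega\nabla w\|^2$. By (8), $\|I_h(\omega w)\|_\tau=(1+O(\nu))\mathcal N$. Also, for $\|v\|_\tau=1$, both $\mathfrak a(I_h(\omega w),v)$ and $\mathfrak a(w,I_h(\omega v))$ equal
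$$\tau^{-2}(\omega w,v)+(\omega\mathcal A\nabla w,\nabla v)+O(\nu\mathcal N).$$
The second is $O(\|\omega Y\|+\tau\|\omega b\|)$ by the equation. For a small fixed $\nu$, (3) and Hölder's inequality give $\mathcal N\lesssim\ell^{3/2}\|Y\|_\infty+\tau\ell\|b\|_{L^6}$. Thus
$$\|\nabla w\|_{\Omega\cap B_{2\ell}(p)}+\tau^{-1}\|w\|_{\Omega\cap B_{2\ell}(p)}\lesssim\ell^{3/2}D.\tag{10}$$

*Step 2: reduction to scales above the mesh size.* Let $j$ be a large integer. If $\tau<jh$, then (10) proves the proposition with a constant depending on $j$, since $\nabla w$ is piecewise constant.

Assume $jh\le\tau$. Let $m(p,r)$ be the mean of $\nabla w$ on $\Omega\cap B_r(p)$, and let $X(p,r)$ be its root mean square deviation from that mean. Put
$$S=\sup\{(\tau/r)^\alpha X(p,r):\ p\in\Omega,\ jh\le r\le\tau\}.$$
Summing over dyadic radii gives
$$|m(p,r)-m(p,r')|\lesssim S\,(r'/\tau)^\alpha\qquad(jh\le r\le r'\le\tau).\tag{11}$$
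We also have $|m(p,\tau)|\lesssim D$ and $|\nabla w(p)-m(p,jh)|\lesssim j^{3/2}X(p,jh)$. For $|p-p'|\le r$ we have $|m(p,r)-m(p',r)|\lesssim X(p,2r)$. These bounds give $\|\nabla w\|_*\le C_j(S+D)$.

It therefore suffices to find one $j$ for which $S\le jD$ always holds. Suppose there is none. Then for each $j$ there is an instance with $S=1$ and $D<1/j$.

*Step 3: blow-up.* In the $j$-th instance choose $p_j,r_j$ with $X(p_j,r_j)\ge\frac12\rho_j^\alpha$, where $\rho_j=r_j/\tau$. By (10), $\rho_j\to0$. Also $h/r_j\le1/j$. By (10) and (11), the mean $m_j=m(p_j,r_j)$ satisfies $|m_j|\lesssim\vartheta^\alpha+\vartheta^{-3/2}D$ for every fixed $\vartheta\in(0,1)$ and large $j$. So $m_j\to0$.

On $\Omega_j=(\Omega-p_j)/r_j$ define
$$w_j(\xi)=\frac{w(p_j+r_j\xi)-r_jm_j\xi}{r_j\rho_j^\alpha}-\text{const},$$
with mean zero on $\Omega_j\cap B_1$. The root mean square deviation of $\nabla w_j$ on that set is at least $\frac12$. Since $S=1$, for bounded $\xi\in\Omega_j$ and large $j$,
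$$\|\nabla w_j\|_{\Omega_j\cap B_1(\xi)}\lesssim(1+|\xi|)^\alpha.\tag{12}$$

Pass to a subsequence. Then $\Omega_j$ tends to a set $\mathbb H$, which is $\mathbb R^3$ or a half-space, with locally smooth convergence of the boundaries. The coefficients tend locally uniformly to a constant $\mathcal A_\infty$. After extension across the boundary, $w_j\to w_\infty$ weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$.

Let $v$ be a rescaled finite element function supported in a fixed ball. The rescaled equation is
$$\int_{\Omega_j}\mathcal A\nabla w_j:\nabla\bar v=\int_{\Omega_j}\rho_j^{-\alpha}(Y-\mathcal Am_j):\nabla\bar v+\int_{\Omega_j}r_j\rho_j^{-\alpha}(b-\tau^{-2}w)\cdot\bar v.$$
By (10) and Sobolev's inequality, $\|b-\tau^{-2}w\|_{L^6(\Omega\cap B_\tau(p_j))}\lesssim\tau^{-1/2}D$ in the original variables. So the last source has rescaled $L^6$ norm $O(\rho_j^{1/2-\alpha}D)$.

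The field $\rho_j^{-\alpha}(Y-\mathcal Am_j)$ differs locally by $O(D+|m_j|)$ from its value $\Sigma_j$ at the origin, and $r_j|\Sigma_j|\to0$. The constant $\Sigma_j$ contributes $\int_{\partial\Omega_j}\Sigma_jn\cdot\bar v$. Since the normal $n$ varies locally by $O(r_j)$, there are constant vectors $g_j$ with
$$\int_{\Omega_j}\mathcal A_\infty\nabla w_j:\nabla\bar v=\int_{\partial\Omega_j}g_j\cdot\bar v+o(1)\|v\|_{H^1}.\tag{13}$$
The boundary term is absent if $\mathbb H=\mathbb R^3$. Otherwise, testing with the interpolant of a fixed cutoff shows that $g_j$ is bounded, so we may assume $g_j\to g$. Hence $w_\infty$ satisfies (13) on $\mathbb H$, with $g$ and without error, for all smooth compactly supported $v$.

*Step 4: the limit is affine.* Apply (3) to the interpolants of a smooth compactly supported $\varphi$. The maximizing test functions have $\|\nabla v_j\|^2+\rho_j^2\|v_j\|^2=1$, so the mass term is $O(\rho_j)$. Taking a weak limit of $\nabla v_j$ gives
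$$\|\nabla\varphi\|_{\mathbb H}\lesssim\sup_{\|\nabla v\|_{\mathbb H}\le1}\Big|\int_{\mathbb H}\mathcal A_\infty\nabla\varphi:\nabla\bar v\Big|.\tag{14}$$
By density this holds for all $\varphi\in H^1(\mathbb H)$ of bounded support.

Let $u$ solve the limit equation with $g=0$, and write $\|\cdot\|_R$ for the $L^2$ norm on $\mathbb H\cap B_R$. Take a cutoff $\eta$ between $B_R$ and $B_{2R}$, and normalize $v$ to have mean zero on $\mathbb H\cap B_{2R}$. The equation gives
$$\int\mathcal A_\infty\nabla(\eta u):\nabla\bar v=\int\mathcal A_\infty(u\otimes\nabla\eta):\nabla\bar v-\int\mathcal A_\infty\nabla u:(\bar v\otimes\nabla\eta).$$
Integrate the last term by parts. By the Poincaré and trace inequalities for $v$, the right side is $O(R^{-1}\|u\|_{2R}+R^{-1/2}\|u\|_{\partial\mathbb H\cap B_{2R}})$. So (14) and the trace inequality for $u$ give, for every $\vartheta>0$,
$$\|\nabla u\|_R\le\vartheta\|\nabla u\|_{2R}+C_\vartheta R^{-1}\|u\|_{2R}.$$
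If $\nabla u$ has polynomial growth, iterating with a small $\vartheta$ yields
$$\|u\|_R=O(R^s)\ \Longrightarrow\ \|\nabla u\|_R=O(R^{s-1}).\tag{15}$$

Let $\Delta_e$ be the finite difference along a vector $e$ with $\mathbb H+e=\mathbb H$. By (12), $\|\Delta_ew_\infty\|_R=O(R^{3/2+\alpha})$. Apply (15) to $\Delta_ew_\infty$ and then to $\Delta_e^2w_\infty$. This gives $\|\Delta_e^2\nabla w_\infty\|_R=O(R^{\alpha-1/2})$, so $\Delta_e^2\nabla w_\infty=0$. The sublinear growth in (12) then forces $\Delta_e\nabla w_\infty=0$. If $\mathbb H=\mathbb R^3$, then $w_\infty$ is affine.

In a half-space with normal $n$, it follows that the tangential derivatives of $w_\infty$ are constant and that $(\mathcal A_\infty\nabla w_\infty)n=g$. The map $d\mapsto\mathcal A_\infty(d\otimes n)n$ is injective, because a null vector would give the solution $u=d\,e^{i\xi\cdot n}$, contrary to (15). So $w_\infty$ is again affine.

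*Step 5: strong convergence.* Now $u_j=w_j-w_\infty$ is a finite element function. It tends to zero weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. By the divergence theorem it satisfies (13) without the boundary term.

Let $\eta$ be a cutoff between $B_2$ and $B_3$. Apply (3) to $I_h(\eta u_j)$, with maximizing test functions $v_j$. The mass term again tends to zero. In the remaining term we may subtract constants from $v_j$, and so assume that $v_j$ converges in $L^2(B_4)$. By (8) and (9),
$$\int\mathcal A_\infty\nabla I_h(\eta u_j):\nabla\bar v_j=\int\mathcal A_\infty\nabla u_j:\nabla I_h(\eta\bar v_j)-\int\mathcal A_\infty\nabla u_j:(\bar v_j\otimes\nabla\eta)+o(1).$$
The first term on the right tends to zero by the equation, and the second by weak convergence. Thus $\|\nabla u_j\|_{\Omega_j\cap B_1}\to0$. Since $\nabla w_\infty$ is constant, this contradicts the lower bound $\frac12$ on the deviation of $\nabla w_j$. ∎

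## B Proof for Proposition 3.2

Expand $\mathcal P$ into monomials. In evaluating $\mathcal PZ$, write the output of the $i$-th application of $\Pi$ as $\nabla w_i$. With suitable multipliers,
$$Aw_i=\mu\nabla^*\Big(D_iZ+\sum_{j<i}D_{ij}\nabla w_j\Big),\qquad\mathcal PZ=D_0Z+\sum_jD_{0j}\nabla w_j.\tag{16}$$
The inverse $D_0^{-1}$ is bounded pointwise, so it is a multiplier. Given $\mathcal PZ=Y$, substitute $Z=D_0^{-1}(Y-\sum_jD_{0j}\nabla w_j)$ into the equations for $w_i$. This gives a system $\mathfrak a(w,v)=(Y',\nabla v)$ of the form in Proposition 3.1, with $\|Y'\|_*\lesssim\|Y\|_*$.

To verify (3), take any $w$. Let $\varrho$ be the supremum in (3), and put $Z=-D_0^{-1}\sum_jD_{0j}\nabla w_j$. Then $w$ satisfies the first equations of (16) up to functionals of norm at most $\varrho$. Let $\hat w$ be their exact solution for this $Z$.

Since $A$ is coercive in $\|\cdot\|_\tau$, induction on $i$ gives $\|w-\hat w\|_\tau\lesssim\varrho$. Therefore $\|\mathcal PZ\|=\|\sum_jD_{0j}\nabla(\hat w_j-w_j)\|\lesssim\varrho$. The hypothesis gives $\|Z\|\lesssim\varrho$, hence $\|\hat w\|_\tau\lesssim\varrho$ and $\|w\|_\tau\lesssim\varrho$.

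For $\mathcal PZ=Y$, Proposition 3.1 now gives $\|\nabla w\|_*\lesssim\|Y\|_*$, and so $\|Z\|_*\lesssim\|Y\|_*$. ∎

## C Proof for Theorem 3.1

*The fixed-point map.* Let $\phi(Z)=Z+DW(Z)/\mu$. By Assumption 3.1, each $Z\in\mathcal U$ is the unique global minimizer of $W+\frac\mu2|\cdot-\phi(Z)|^2$, and $D\phi\ge\frac23$. So $\phi$ has a smooth inverse $\psi$ on the open set $\phi(\mathcal U)$. As long as $s^k$ takes values there, $z^k=\psi(s^k)$ and
$$G(s)=s-\psi(s)+\Pi(2\psi(s)-s)+\nabla A^{-1}(\tau^{-2}\tilde x+f).$$
With $c=C/\mu$ and $\beta=(1-c)(1+c)^{-1}$, the derivative at $\phi(F)$ is
$$T=c(1+c)^{-1}+\Pi\beta.$$
The norm $\|\cdot\|_*$ is submultiplicative. Composition with a smooth compactly supported function is therefore uniformly Lipschitz on its bounded sets. Since $\Pi$ is bounded, on a ball of uniform radius we have, in both operator norms,
$$\|G'(s)-T\|_\bullet\lesssim\|s-\phi(F)\|_*.\tag{17}$$

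*The resolvent.* Put $\theta=\frac12\min\{a/\mu,\mu/L\}\le\frac16$. For $|\zeta|\ge(1+\theta)^{-1}$, the number $t=1/\zeta-1$ lies in the disc with diameter $[-2-\theta,\theta]$. The eigenvalues of $c$ lie in $[-\frac13,L/\mu]$. Treating $c$ as one of them, $1-tc\ge\frac14$ at both ends of the diameter. Hence $|1-tc|\ge\frac14$ on the disc.

The real Möbius map
$$t\mapsto g_t=\frac{c-t}{1-tc}=c-\frac{t(1-c^2)}{1-tc}$$
thus sends the disc to a disc, possibly a point, whose real diameter has ends $g_\theta$ and $g_{-2-\theta}$. These satisfy
$$g_\theta\ge c-\frac\theta{1-\theta}\ge c-\frac{3a}{5\mu},\qquad g_{-2-\theta}\ge\frac1{2+\theta}\ge\frac\Lambda\mu.$$
Returning to matrices, we obtain $\mu\operatorname{Re}g_t\ge\min(C,\Lambda)-\frac35a$.

Suppose $(\zeta-T)S=Y$, and put $w=\mu A^{-1}\nabla^*\beta S$. Substitution gives
$$S=\frac{1+c}{\zeta(1-tc)}(\nabla w+Y),\qquad\tau^{-2}w+\mu\nabla^*g_t\nabla w=\mu\nabla^*(1-g_t)Y.\tag{18}$$
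Test with $w$, take real parts and use (4). This gives $\frac25a\|\nabla w\|^2\lesssim\|Y\|\,\|\nabla w\|$, so $\|S\|\lesssim\|Y\|$.

Hence the spectrum of $T$ lies inside the circle $|\zeta|=(1+\theta)^{-1}$, and on that circle the resolvent is uniformly bounded in $L^2$. The part of $\zeta-T$ without $\Pi$ is $\zeta(1-tc)(1+c)^{-1}$, which has a bounded inverse. Proposition 3.2 and Cauchy's formula give
$$\|T^k\|_\bullet\lesssim(1+\theta)^{-k}.\tag{19}$$

*Contraction.* The norms $\sup_k(1+\theta)^k\|T^kS\|_\bullet$ are uniformly equivalent to $\|S\|_\bullet$. In them $T$ has norm at most $(1+\theta)^{-1}<1-\theta/2=q$. By (17), $G$ is $q$-Lipschitz in both new norms on a $\|\cdot\|_*$-ball of uniform radius about $\phi(F)$. For small $\varepsilon$, induction gives
$$\|r^k\|_\bullet\lesssim q^k\|r^0\|_\bullet,\qquad\|s^k-\phi(F)\|_*\lesssim\varepsilon.\tag{20}$$
So $s^k$ converges. The stated bounds follow from $z^k=\psi(s^k)$ and $\nabla x^{k+1}=z^k+r^k$.

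At the limit, $z^*=\nabla x^*$ and $\mu u^*=DW(z^*)$, so the $x$-update is the stationarity condition. The Hessian there is at least $(a-O(\varepsilon))\nabla^*\nabla$ and is positive on constants. Hence it is positive definite.

If $F$ comes from a stationary point, then $\phi(F)$ is the unique fixed point in the ball, and $\|r^0\|_*\lesssim\|z^0-F\|_*$. ∎

## D Proof for Theorem 3.2

Now $|c|\le\frac15$, $\frac23\le\beta\le\frac32$ and $\theta=a/(2\mu)$. The operator $\beta T=\beta c(1+c)^{-1}+\beta\Pi\beta$ is symmetric and at least $-\frac14\beta$. So $T$ is self-adjoint for the product $(\beta\,\cdot,\cdot)$, and
$$\operatorname{spec}T\subset[-\tfrac14,q_0],\qquad q_0=(1+\theta)^{-1}.\tag{21}$$

(1) For $0\le t\le2a/\mu$ we have $g_t\le c-t/2$. The symmetric operator $\tau^{-2}+\mu\nabla^*g_t\nabla$ is positive definite at $t=0$. It is not positive definite at $t=2a/\mu$, because $a$ is the best constant. So it is singular for some $t\in(0,2a/\mu]$. A null vector has nonzero gradient, and (18) with $Y=0$ turns it into an eigenvector of $T$. The eigenvalue is $1/(1+t)\ge1-2a/\mu$.

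(2) Define $\nu>0$ by $\cosh\nu=1+\theta$, so that $\nu\ge0.9\sqrt{a/\mu}$. Let $p_m$ be the Chebyshev polynomial of degree $m$ for $[-q_0,q_0]$, normalized by $p_m(1)=1$. On the ellipse $\{q_0\cosh(\nu/4+i\vartheta)\}$ we have $|p_m|\le2e^{-3m\nu/4}$.

By self-adjointness and Proposition 3.2, the resolvent of $T$ is uniformly bounded in $\|\cdot\|_*$ on this ellipse. Hence $\|p_m(T)\|_*\lesssim e^{-3m\nu/4}$. Fix a uniform $m$ such that
$$\|p_m(T)\|_*\le\tfrac12Q,\qquad Q=\exp\big(-\tfrac{m+1}2\sqrt{a/\mu}\big).$$
Let $\gamma_{\max}$ be the sum of the absolute values of the coefficients of $p_m$.

All points of a cycle, including the restart point $\hat s$, lie within $O(\|r^0\|_*)$ of its start. Suppose they lie within $\rho$ of $\phi(F)$. Then (17) gives
$$r^j=T^jr^0+O(\rho\|r^0\|_*),\qquad G(\hat s)-\hat s=\sum_j\gamma_jr^j+O(\rho\|r^0\|_*).$$
The coefficients of $p_m$ are feasible. So the new residual is at most $(\frac12Q+O(\rho))\|r^0\|_*\le Q\|r^0\|_*$, for a small uniform $\rho$.

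The movements of successive cycles thus sum to $O(\varepsilon)$. For small $\delta'$, induction keeps all cycles in the ball, and they converge to its unique fixed point. ∎

## E Proof for Proposition 4.1

Let $b=f-\nabla^*DW(\nabla\tilde x)$. Then $x^1-\tilde x=A^{-1}b$ and $r^0=\nabla A^{-1}b$. Define
$$\Theta=\beta\sum_{k=0}^{K-2}T^k,\qquad R=A^{-1}+\mu A^{-1}\nabla^*\Theta\nabla A^{-1},$$
so that $\nabla R=(1+\Pi\Theta)\nabla A^{-1}$.

By (17), (19) and (20), $\|r^k-T^kr^0\|_\bullet\lesssim\varepsilon kq^k\|r^0\|_\bullet$. Also $s^{K-1}-s^0=\sum_{k\le K-2}r^k$, and $z-u=2\psi(s)-s$ has derivative $\beta+O(\varepsilon)$. The $x$-update therefore gives
$$x^K-\tilde x=Rb+\mu A^{-1}\nabla^*Y,\qquad\|Y\|_\bullet\lesssim\varepsilon\|r^0\|_\bullet.\tag{22}$$

For $K=\infty$ we have $R=H^{-1}$. Indeed, for any $b$ let $w=Rb$ and $S=(1-T)^{-1}\nabla A^{-1}b$. Then $\nabla w=(1-T)S+\Pi\beta S=(1+c)^{-1}S$. So $Aw=b+\mu\nabla^*(1-c)\nabla w$, which is $Hw=b$.

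On the interval (21),
$$0\le\sum_{k\le K-2}\zeta^k=\frac{1-\zeta^{K-1}}{1-\zeta}\le\frac{5/4}{1-\zeta}.$$
For odd $K$, the number $5/4$ may be replaced by $1$. Thus $\Theta$ is symmetric with $0\le\Theta\le\frac54\beta(1-T)^{-1}$, and
$$A^{-1}\le R\le\tfrac54H^{-1},\qquad R\le H^{-1}\ \text{ for odd }K.\tag{23}$$

Since $\Pi,\Theta\ge0$, the operator
$$\Theta'=\Theta(1+\Pi\Theta)^{-1}=\Theta^{1/2}(1+\Theta^{1/2}\Pi\Theta^{1/2})^{-1}\Theta^{1/2}$$
is symmetric and bounded in $L^2$. Hence $(1+\Pi\Theta)^{-1}=1-\Pi\Theta'$ is bounded. Direct multiplication shows that $R^{-1}=A-\mu\nabla^*\Theta'\nabla$.

Set $\mathcal M=R^{-1}-\nabla^*C\nabla$. It has the required form, with $\Xi=\mu-C-\mu\Theta'$ for finite $K$ and $\Xi=0$ for $K=\infty$. The resolvent identity shows that $\Xi$ is Lipschitz in $F$. Both lower bounds on $\mathcal M$ follow from (23).

Taking gradients in (22) gives $\nabla(x^K-\tilde x)=(1+\Pi\Theta)r^0+\Pi Y$. So $\|r^0\|\lesssim\|\nabla(x^K-\tilde x)\|$ for small $\varepsilon$. Applying $R^{-1}$ to (22) gives
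$$R^{-1}(x^K-\tilde x)=b+\mu\nabla^*(1-\Theta'\Pi)Y.$$
Finally, $DW(\nabla\tilde x)=DW(\nabla x^K)-(C+O(\varepsilon))\nabla(x^K-\tilde x)$ pointwise. This proves (6). ∎

## F Proof for Theorem 4.1

We may take $\Lambda=L$. Let $\Delta$ be the backward difference in the frame index, and put
$$\varrho=\tau^2+h^{7/4},\qquad\omega=\tau^{1/2}+h^{3/4},\qquad\ell=\max(h,\tau).$$

### F.1 A reference trajectory

Let $\mathfrak b_t$ be the symmetric form on the left of (7). We use two classical facts.

- **Elliptic regularity** [McLean 2000, Theorem 4.18]. If $\mathfrak b_t(\varphi,v)=(g,v)+(Y,\nabla v)$ for all $v\in H^1$, then $\|\varphi\|_{H^{k+2}}\lesssim\|g\|_{H^k}+\|Y\|_{H^{k+1}}$.
- **Linear waves** [Lions and Magenes 1972, Ch. 3, §8]. Suppose a symmetric form is $C^1$ in time and satisfies Gårding's inequality. Then its wave equation, with zero data and a square-integrable source, has a unique finite-energy solution.

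Let $\chi_1$ vanish for $t\le0$ and solve
$$(\partial_t^2\chi_1,v)+(D^2W(\nabla\chi)\nabla\chi_1,\nabla v)=(\partial_t^3\chi,v)\qquad(v\in H^1).$$
The source is smooth and vanishes for $t\le0$. So the energy estimate applies to all time derivatives, and elliptic regularity shows that $\chi_1$ is smooth.

Let $y(t)\in V_h$ be the $\mathfrak b_t$-projection of $\hat\chi=\chi+\tau\chi_1$. Then $y=\mathrm{id}$ for $t\le0$. Put $\xi_i=\partial_t^i(y-\hat\chi)$, and let $\|\cdot\|_{-1}$ be the norm dual to $H^1$. We claim that for $i\le3$,
$$\|\xi_i\|_{H^1}\lesssim h,\qquad\|\nabla\xi_i\|_*\lesssim h^{3/4},\qquad\|\xi_i\|+\|\nabla\xi_i\|_{-1}\lesssim h^2.\tag{24}$$

Differentiating the definition of $y$ gives $\mathfrak b_t(\xi_i,v)=(Y_i,\nabla v)$ on $V_h$. Here $Y_i$ is a combination of $\nabla\xi_0,\dots,\nabla\xi_{i-1}$ with smooth coefficients. We argue by induction on $i$.

The first bound follows from coercivity and interpolation. For the second, apply Proposition 3.1 to $\partial_t^iy-I_h\partial_t^i\hat\chi$, with $\lambda^{-1/2}$ in place of $\tau$. The gradient of the interpolation error has Hölder norm $O(h^{1-\alpha})$, and this norm dominates $\|\cdot\|_*$ when $\tau\le\lambda^{-1/2}$. For the third, take $\varphi$ as in the regularity statement, with $\|g\|+\|Y\|_{H^1}\le1$. Then
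$$(g,\xi_i)+(Y,\nabla\xi_i)=\mathfrak b_t(\xi_i,\varphi-I_h\varphi)+(Y_i,\nabla I_h\varphi)\lesssim h\|\xi_i\|_{H^1}+h\|Y_i\|+\|Y_i\|_{-1}\lesssim h^2.$$

Write $y_n=y(n\tau)$. The equations for $\chi$, $\chi_1$ and $y$ give
$$\tau^{-2}\Delta^2y_n+\nabla^*DW(\nabla y_n)=f(n\tau)+p_n+\nabla^*\Gamma(n\tau),\tag{25}$$
where
$$p_n=\tau^{-2}\Delta^2y_n-(\partial_t^2\hat\chi-\tau\partial_t^3\chi+\lambda\xi_0)(n\tau),$$
$$\Gamma=DW(\nabla y)-DW(\nabla\chi)-D^2W(\nabla\chi)\nabla(y-\chi).$$
Since $\tau^{-2}\Delta^2\chi=\partial_t^2\chi-\tau\partial_t^3\chi+O(\tau^2)$, (24) gives $\|p_n\|\lesssim\varrho$. The field $\Gamma$ is a quadratic remainder, so (24) also gives $\|\Gamma\|+\|\partial_t\Gamma\|\lesssim\varrho$.

### F.2 The induction hypothesis

Put $e_j=x_j-y_j$, $E_j=\nabla e_j$, $d_j=\Delta e_j$ and $\tilde e_j=2e_{j-1}-e_{j-2}$. Let $\eta_n=\max_{j\le n}\|E_j\|_*$. We have $e_{-1}=e_0=0$.

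Assume $\eta_{n-1}\le\bar\eta$. The small number $\bar\eta$ is chosen first, and then $h_0$, with $\omega\le\bar\eta$. The hidden constants below do not depend on $\bar\eta$.

In frame $j\le n$ use the state $F=\nabla y_j$, with element Hessians $C_j$. By (7) and (24), the operator $B_j=\lambda+\nabla^*C_j\nabla$ satisfies $B_j[v]:=(B_jv,v)\ge a\|v\|_{H^1}^2$. For $\tau^{-2}\ge2\lambda$, Assumption 3.2 follows, and $H\ge\gamma A$ with a uniform $\gamma\in(0,1)$.

The equation for $\chi$ shows that the initial force residual is
$$b=\chi_{tt}-\nabla^*C_j\nabla\tilde e_j+\nabla^*Y',\qquad\|Y'\|_*\lesssim\omega+\eta_{j-1}^2.\tag{26}$$
Also $z^0-F=\nabla\tilde e_j-\nabla\Delta^2y_j$. Apply Proposition 3.1 to $r^0=\nabla A^{-1}b$. It shows that the quantity $\varepsilon$ of this frame satisfies
$$\varepsilon_j\lesssim\omega+\eta_{j-1}.\tag{27}$$
So Theorem 3.1 and Proposition 4.1 apply. In particular, frame $n$ is well defined and $\eta_n\lesssim\bar\eta$.

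### F.3 The energy estimate

Put $\Gamma_j=\Gamma(j\tau)+\Xi_j\nabla\Delta^2y_j$. Since $\|\Xi_j-\Xi_{j-1}\|\lesssim\tau$, we have $\|\Gamma_j\|+\tau^{-1}\|\Delta\Gamma_j\|\lesssim\varrho$. Subtracting (25) from (6) gives
$$\mathcal M_j\Delta d_j+\nabla^*\big(DW(\nabla y_j+E_j)-DW(\nabla y_j)\big)=\nabla^*(\sigma_j-\Gamma_j)-p_j,\tag{28}$$
with $\|\sigma_j\|\lesssim\varepsilon_j(\tau^2+\|\nabla d_j\|+\|\nabla d_{j-1}\|)$. We test (28) with $d_j$.

By (5), $\mathcal N_j=\mathcal M_j+\frac15B_j\ge\frac45\tau^{-2}$. Hence
$$(\mathcal M_j\Delta d_j,d_j)\ge\tfrac12\mathcal N_j[d_j]-\tfrac12\mathcal N_j[d_{j-1}]-\tfrac3{10}B_j[d_j]-\tfrac1{10}B_j[d_{j-1}].$$
The relative energy
$$J_j(e)=\tfrac\lambda2\|e\|^2+\int_\Omega\big(W(\nabla y_j+\nabla e)-W(\nabla y_j)-DW(\nabla y_j):\nabla e\big)$$
has Hessian $(1+O(\bar\eta))B_j$ where $\|\nabla e\|_\infty\lesssim\bar\eta$. Therefore
$$J_j'(e_j)d_j\ge J_j(e_j)-J_j(e_{j-1})+\big(\tfrac12-O(\bar\eta)\big)B_j[d_j].$$

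Let $\mathcal H_j=\frac12\mathcal N_j[d_j]+J_j(e_j)$, so that $\mathcal H_j\gtrsim\tau^{-2}\|d_j\|^2+\|e_j\|_{H^1}^2$. Lowering the index of $\mathcal N_j$, $B_j$ and $J_j$ in the terms with $d_{j-1}$ and $e_{j-1}$ costs $O(\tau)(\|\nabla d_{j-1}\|^2+\|E_{j-1}\|^2)$. For small $\bar\eta$ and $\tau$, Young's inequality gives
$$\begin{aligned}
&\mathcal H_j-\mathcal H_{j-1}+\tfrac16B_j[d_j]-\tfrac18B_{j-1}[d_{j-1}]+(\Gamma_j,\Delta E_j)\\
&\qquad\lesssim\tau(\mathcal H_j+\mathcal H_{j-1}+\varrho^2)+\tau^4\varepsilon_j^2.
\end{aligned}$$

Sum over $j$. The $B$-terms have a nonnegative sum, and
$$\sum_{j\le n}(\Gamma_j,\Delta E_j)=(\Gamma_n,E_n)-\sum_{j\le n}(\Delta\Gamma_j,E_{j-1}).$$
Use Gronwall's lemma, (27) and $\tau^3\omega^2\lesssim\varrho^2$. We obtain
$$\overline{\mathcal H}_n:=\max_{j\le n}\mathcal H_j\lesssim\varrho^2+\tau^4\sum_{j<n}\eta_j^2.\tag{29}$$

### F.4 The Hölder estimate

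We claim that
$$\eta_n\lesssim\ell^{-3/2}\,\overline{\mathcal H}_n^{1/2}+\omega.\tag{30}$$
For $\tau\le h$ this is the inverse inequality. Let $\tau>h$. In frame $j$ define
$$\mathcal J=\mu A^{-1}\nabla^*\big[(1-c)-\Theta(1-\Pi(1-c))\big],\qquad\mathcal E_j=\nabla\mathcal J,$$
and take $\mathcal J=0$ if $K=\infty$. From $1-A^{-1}H=\mu A^{-1}\nabla^*(1-c)\nabla$ we get $\mathcal J\nabla=1-RH$.

Insert (26) into (22), and use $\nabla^*C_j\nabla=H-\tau^{-2}$. This gives
$$E_j=\mathcal E_j(2E_{j-1}-E_{j-2})+U_j,\tag{31}$$
$$U_j=(1+\Pi\Theta)\nabla A^{-1}(\tau^{-2}\tilde e_j+\chi_{tt}+\nabla^*Y')+\Pi Y-\nabla\Delta^2y_j.$$
By Proposition 3.1 and the embedding $H^1\subset L^6$,
$$\|U_j\|_*\lesssim\tau^{-3/2}\,\overline{\mathcal H}_n^{1/2}+\omega+\bar\eta\,\eta_n.\tag{32}$$

It remains to show that the recurrence (31) is stable in $\|\cdot\|_*$. The operator $1-RH$ is self-adjoint for $(H\cdot,\cdot)$, whose norm is uniformly equivalent to $\|\cdot\|_\tau$. By (23), its spectrum lies in $\mathcal I=[-\frac14,1-\gamma]$. We also have $\|\mathcal JZ\|_\tau\lesssim\|Z\|$ and
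$$(\zeta-\mathcal E_j)^{-1}=\zeta^{-1}\big(1+\nabla(\zeta-\mathcal J\nabla)^{-1}\mathcal J\big).$$
So the resolvent of $\mathcal E_j$ is uniformly bounded in $L^2$ on compact sets disjoint from $\mathcal I$. Every term of $\mathcal E_j$ contains $\Pi$. By Proposition 3.2, the same bound holds in $\|\cdot\|_*$.

For $s\in\mathcal I$, the roots of $\zeta^2-2s\zeta+s$ have modulus at most
$$\max\Big\{\sqrt{1-\gamma},\ \frac{1+\sqrt5}4\Big\}<1.$$
Choose $q_1<1$ above this number. For $|\zeta|\ge q_1$, the point $\zeta^2/(2\zeta-1)$ lies outside $\mathcal I$. Hence the companion operator
$$\mathcal C_j=\begin{pmatrix}2\mathcal E_j&-\mathcal E_j\\1&0\end{pmatrix}$$
has its spectrum inside the circle $|\zeta|=q_1$, and its resolvent is uniformly bounded on that circle. Cauchy's formula gives $\|\mathcal C_j^k\|_*\lesssim q_1^k$.

Fix a uniform $k$ with $\|\mathcal C_j^k\|_*\le\frac14$. By (24), $\|\mathcal C_j-\mathcal C_{j-1}\|_*\lesssim\tau$. So for small $\tau$, every product of $k$ consecutive companion operators has norm at most $\frac12$. Thus $\eta_n\lesssim\max_{j\le n}\|U_j\|_*$, and (32) gives (30) for small $\bar\eta$.

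### F.5 Conclusion

Estimates (29) and (30) hold for every index up to $n$. Together they give
$$\eta_n^2\lesssim\ell^{-3}\varrho^2+\omega^2+\tau\sum_{j<n}\eta_j^2.$$
By Gronwall's lemma,
$$\eta_n\lesssim\ell^{-3/2}\varrho+\omega\lesssim h^{1/4}+\tau^{1/2}.$$
This is below $\bar\eta$ for small $h_0$, which closes the induction.

Inserting the first of these bounds into (29) gives $\overline{\mathcal H}_n\lesssim\varrho^2$, that is,
$$\|e_n\|_{H^1}+\tau^{-1}\|d_n\|\lesssim\varrho.$$
With (24), this proves the two estimates against $\chi$. The reference trajectory $y$ does not depend on $K$, so the triangle inequality gives $\|x_n-x_n^\infty\|_{H^1}\lesssim\varrho$. ∎
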